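# Dynamic Assortment Optimization When Most Customers Are Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic assortment optimization with $N$ products and $T$ customers. A fraction $1-\varepsilon$ of the customers follow an unknown multinomial logit (MNL) model with optimal revenue $R^*$, and the rest are adversarial. Existing policies for this model have informative guarantees only for small $\varepsilon$. We show that outliers need cost the seller nothing beyond their own purchases, however many there are. For every fixed assortment capacity, one policy that does not know $\varepsilon$ earns $(1-\varepsilon)TR^*-\widetilde O(\sqrt{NT})$ for all $\varepsilon\in[0,1]$. The first term is optimal, and the second is optimal up to logarithmic factors. The guarantee holds for all logit subpopulations at once. For general constraints, a second policy earns $(1-(1+\delta)\varepsilon)TR^*-O(\delta^{-1/4}\sqrt{NT}\log(NT))$ for any $\delta\in(0,1]$. Its bound does not depend on assortment size, and it runs in polynomial time under a capacity constraint. We prove that the exponent $1/4$ is tight when the seller may offer one product from each of two categories. In that setting the minimax loss relative to $(1-\varepsilon)TR^*$ is $\widetilde\Theta(N^{2/5}T^{3/5})$ for $N\le T\le N^6$.

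## 1. Introduction

Assortment policies learn by fitting a choice model to sales, most often the MNL model. In a real market such a model describes only some of the customers, possibly a minority. What can a seller still guarantee?

Chen, Krishnamurthy and Wang (2024) formalized this question by letting an adaptive adversary control $\varepsilon T$ of the $T$ customers. For assortments of at most $K$ products and unknown $\varepsilon$, they proved a regret bound of $\mathrm{poly}(K,\log(NT))\cdot(\varepsilon T+\sqrt{NT})$. They conjectured that regret $\widetilde O(\sqrt{NT})$ against the best assortment in hindsight is possible at every contamination level. The lower bound $\Omega_K(\sqrt{N^KT})$ of Han, Wang and Chen (2021) rules this out. When a constant fraction of the customers are outliers, one is therefore left with a bound larger than $T$, or with a bandit algorithm that treats every assortment as a separate arm.

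The best assortment in hindsight is hard to compete with because it also exploits the outliers. We ask only that the outliers do no harm:

> Can the seller earn as much as if the outliers had stayed at home and the preferences of everyone else were known?

This benchmark is $(1-\varepsilon)TR^*$. No larger revenue can be promised, since the outliers may never buy. It also cannot be reached by first estimating the typical model. For $\varepsilon\ge1/2$ the outliers can imitate a second logit population, so the typical model is not identifiable.

We answer the question affirmatively and determine the cost of learning.

1. **Capacity constraints (Theorem 2).** For every fixed $K$, one policy earns $(1-\varepsilon)TR^*-\widetilde O(\sqrt{NT})$ for all $\varepsilon\in[0,1]$. The conjectured rate thus holds at every contamination level for this benchmark. Up to logarithms, it is the rate without outliers.

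2. **General constraints (Theorem 1).** If each outlier may cost $(1+\delta)R^*$ instead of $R^*$, the learning loss is $O(\delta^{-1/4}\sqrt{NT}\log(NT))$ with a universal constant. This holds for every downward-closed family of assortments and for unbounded preference weights. Tuning $\delta$ gives the exact benchmark with loss $O(N^{2/5}T^{3/5}\log(NT))$.

3. **A matching lower bound (Theorem 3).** Both rates in item 2 are tight up to the logarithm, over a polynomial range of parameters, when an assortment contains at most one product from each of two categories. So "one from each of two categories" is polynomially harder than "any two products". Without outliers, both have regret $\widetilde O(\sqrt{NT})$.

Our starting point is that contamination is one-sided. Outliers add observations, but they cannot remove the purchases of typical customers. We write revenue as a nonnegative combination of single-product statistics, each of which is an upper estimate of the share of typical customers when its trial parameter is conservative. The difficulty is to test many trial parameters with few samples. The first policy does so by pooling neighboring parameters. The second uses a structural property of capacity constraints: for an arbitrary table of sales, $\widetilde O(N)$ assortments suffice to refute every logit model that promises more than the best revenue in the table.

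Sec. 2 reviews related work and Sec. 3 gives the model. Secs. 4 and 5 present the two policies, Sec. 6 states the lower bound, and Sec. 7 concludes. The lemmas and the lower bound are proved in the supplementary material.

## 2. Related works

Rusmevichientong et al. (2010) studied learning under the capacitated MNL model. They used the geometry of the lines $\theta\mapsto(r_i-\theta)v_i$, on which we also rely. Agrawal et al. (2017, 2019) obtained regret $\widetilde O(\sqrt{NT})$ by comparing purchases with no-purchases. Chen and Wang (2018) proved an $\Omega(\sqrt{NT})$ lower bound for $K\le N/4$ and $T\ge N$.

The closest work is Chen, Krishnamurthy and Wang (2024), whose model we adopt. Han et al. (2021) and Cesa-Bianchi and Papini (2026) proved lower bounds exponential in the assortment size for adversarial logit models. Foussoul et al. (2023) allow the logit parameters to drift, and Lu et al. (2026) study distributional robustness with offline data.

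Bandits with corruption were studied by Lykouris et al. (2018), Gupta et al. (2019) and Wei et al. (2022), among others. With unstructured arms, the adversarial algorithms of Auer et al. (2002) attain our benchmark, at a cost that grows with the number of arms. For structured problems, a fixed cost per outlier is not automatic: in linear bandits the cost grows with the square root of the dimension (Liu et al. 2024). Chen and Rakhlin (2025) give a general complexity measure for decision making under Huber contamination.

In statistics, the one-sided nature of contamination underlies the bounds of Horowitz and Manski (1995). A majority of outliers is usually handled by returning a list of candidates (Charikar et al. 2017). Our policies return no list and compete with all candidates at once.

We borrow several tools. The first policy uses mirror descent over a convex hull (Audibert et al. 2014) and implicit exploration (Neu 2015). Its pooling step is a coupling in the style of Strassen (1965), and is related in spirit to the kernels of Bubeck et al. (2017). The second policy chooses its sampling rule and estimator together by duality, as in exploration by optimization (Lattimore and Szepesvári 2020). The lower bound hides a small bump in a flat reward function, as in Auer et al. (2002) and Kleinberg (2004).

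## 3. Problem formulation

Product $i\in[N]$ has a known revenue $r_i\in[0,1]$, and the no-purchase option has $r_0=0$. The family $\mathcal S$ of feasible assortments contains all singletons and is closed under taking subsets. A *capacity constraint* is the family $\{S:|S|\le K\}$. A *choice model* $P$ specifies an arbitrary distribution $P(\cdot\mid S)$ on $S\cup\{0\}$ for each $S\in\mathcal S$. Its expected revenue is $R(S;P)$.

For $v\in[0,\infty)^N$ and $v_0=1$, the MNL model and its optimal revenue are
$$P^v(i\mid S)=\frac{v_i}{1+\sum_{j\in S}v_j},\qquad R^*(v)=\max_{S\in\mathcal S}R(S;P^v).$$

In period $t$, an adversary picks a choice model $P_t$ based on the entire past. Without seeing $P_t$, the seller draws an assortment $S_t$ and then observes $i_t\sim P_t(\cdot\mid S_t)$. Let $\mathrm{Rev}=\sum_{t\le T}r_{i_t}$. We write $\mathbb E_t$ for expectation given the past and $P_t$.

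**Definition 1.** Let $\varepsilon_t(v)$ be the least $e\in[0,1]$ such that $P_t=(1-e)P^v+eQ$ for some choice model $Q$. Let $C(v)=\sum_t\varepsilon_t(v)$. A policy is *$(\delta,\Gamma)$-robust* if, against every adversary, with probability at least $1-1/T$,
$$\mathrm{Rev}\ \ge\ R^*(v)\big(T-(1+\delta)C(v)\big)-\Gamma\qquad\text{for all }v\in[0,\infty)^N.\tag{1}$$

If all but $\varepsilon T$ customers follow $P^v$, then $C(v)\le\varepsilon T$. A $(0,\Gamma)$-robust policy therefore earns at least $(1-\varepsilon)TR^*(v)-\Gamma$.

The vector $v$ in (1) may be chosen in hindsight. For example, suppose that $T_j$ customers come from an unknown logit segment $v^j$, for $j=1,\dots,J$, in any order. The same policy earns at least $\max_jT_jR^*(v^j)-\Gamma$. Up to $\Gamma$, this is at least a $1/J$ share of the revenue from perfect personalization.

The guarantee also controls the two regrets of Chen, Krishnamurthy and Wang (2024):
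$$\mathrm{Regret}^{\sf BIH}=\max_S\mathbb E\sum_t\big[R(S;P_t)-R(S_t;P_t)\big],\qquad \mathrm{Regret}^{\sf TOTE}=\mathbb E\sum_t\big[R^*(v)-R(S_t;P^v)\big].$$

**Fact 1.** If $C(v)\le\varepsilon T$, a $(\delta,\Gamma)$-robust policy satisfies
$$\mathrm{Regret}^{\sf BIH}\le(1+\delta)\varepsilon T+\Gamma+1,\qquad \mathrm{Regret}^{\sf TOTE}\le(2+\delta)\varepsilon T+\Gamma+1.$$

*Proof.* Take expectations in (1). The failure event costs at most $1$. Then use $R(S;P_t)\le(1-\varepsilon_t(v))R(S;P^v)+\varepsilon_t(v)$, with a fixed $S$ for the first bound and with $S=S_t$ for the second. ∎

Throughout, $T\ge N\ge2$, $B=NT$ and $\Lambda=\log B$. We assume that the revenues are multiples of $1/B$, since rounding them down changes $\Gamma$ by at most $1$. The *dyadic size* of $z>0$ is $\lfloor\log_2z\rfloor$.

### 3.1. Plans

Let $\mathcal G=\{1/B,2/B,\dots,B\}$. A number $s\in\mathcal G$ is a trial value of $1/v_i$. For an outcome $o$, define
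$$\xi_{i,s}(o)=s\mathbf 1\{o=i\}-\mathbf 1\{o=0\},\qquad d_t(i,s)=\max_{S\ni i}\big(P_t(0\mid S)-sP_t(i\mid S)\big)_+\in[0,1].$$
If $sv_i\ge1$, then $\xi_{i,s}$ has nonnegative mean under $P^v$ on every assortment containing $i$. It is also never below $-1$. Hence
$$sv_i\ge1\quad\Longrightarrow\quad d_t(i,s)\le\varepsilon_t(v).\tag{2}$$

**Definition 2.** A *plan* $a=(S,\lambda,s)$ consists of an assortment $S\in\mathcal S$ and, for each $i\in S$, a trial value $s_i\in\mathcal G$ and a *stake* $\lambda_i$ that is a positive multiple of $1/B$. Its *value* $\theta=\sum_{i\in S}\lambda_i$ must satisfy
$$\theta+\lambda_is_i\le r_i\qquad\text{for all }i\in S.\tag{3}$$

Condition (3) says that $r_o\ge\sum_{i\in S}\lambda_i(1+\xi_{i,s_i}(o))$ for every outcome $o\in S\cup\{0\}$. It holds whatever the customer does.

**Lemma 1.** For every $v$ there is a plan with $\theta\ge R^*(v)-2/T$ and $s_iv_i\ge1$ for all $i\in S$.

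## 4. A pooling policy for general constraints

Let $\mathcal L$ be the set of *labels* $(i,s)$ that occur in some plan, so $|\mathcal L|\le NB^2$. If $\mathcal L$ is empty, Lemma 1 shows that there is nothing to prove. Identify a plan with the vector in $\mathbb R^{\mathcal L}$ that has entry $\lambda_i$ at each $(i,s_i)$ and zeros elsewhere. Let $\mathcal K$ be the convex hull of these vectors.

The vector $y^0$ with all entries $1/(B|\mathcal L|)$ is an average of one-product plans. Put
$$\mathcal K_0=(1-1/T)\mathcal K+y^0/T\subseteq\mathcal K.$$
Every point of $\mathcal K_0$ has total mass at most $1$ and entries at least $B^{-4}$.

The policy runs mirror descent on $\mathcal K_0$. Estimating each label separately would be too expensive, so neighboring labels share their observations.

**Lemma 2 (Pooling).** Let $\delta\in(0,1]$. Let $D$ assign weights of at least $B^{-4}$, with total at most $1$, to a nonempty subset of $\mathcal G$. This subset can be split into $O(\delta^{-1/2}\Lambda)$ intervals, called *cells*, with the following properties. Each cell $c$ has $\max c\le2\min c$. If $D_c$ is the mass of $c$ and $\bar s_c$ is its $D$-weighted mean, there are probability distributions $\kappa(\cdot\mid s)$ on cells such that
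$$\sum_c\kappa(c\mid s)\bar s_c\le s\quad\text{for all }s,\qquad\sum_sD(s)\kappa(c\mid s)\le(1+\delta)D_c\quad\text{for all }c.\tag{4}$$

The first inequality ensures that revenue covers the credit given to the cells after a purchase. The second ensures that an outlier harms a cell by at most $1+\delta$ times its mass.

Let $\mathrm{KL}(u\|y)=\sum_\ell[u_\ell\log(u_\ell/y_\ell)-u_\ell+y_\ell]$.

> **Algorithm 1.** Input: $\delta\in(0,1]$. Set $\eta=\delta^{1/4}/\sqrt{NT}$ and $y_1=y^0$. In each period $t$:
>
> 1. For each product $i$ that has labels, apply Lemma 2 to $D(s)=y_t(i,s)$. This gives the cells of $i$ and a kernel $\kappa_i$.
> 2. Draw a plan $(S_t,\lambda_t,s_t)$ whose vector has mean $y_t$. Offer $S_t$ and observe $i_t$.
> 3. For each cell $c$ of product $i$, set $\omega_c=\lambda_{t,i}\kappa_i(c\mid s_{t,i})$ if $i\in S_t$, and $\omega_c=0$ otherwise.
> 4. For each label $\ell$ in cell $c$, set
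> $$Z_{t,\ell}=\frac{\eta\,\omega_c\,\xi_\ell(i_t)}{D_c+2\eta},\qquad g_{t,\ell}=\eta-\log(1-Z_{t,\ell}).$$
> 5. Set $y_{t+1}=\arg\min_{y\in\mathcal K_0}\mathrm{KL}(y\,\|\,y_te^{g_t})$, with the product taken coordinatewise.

By (3) and (4), every $s\in c$ satisfies $\omega_cs\le2\omega_c\bar s_c\le2$. Thus $Z_{t,\ell}<1$ and Step 4 is well defined.

### 4.1. Solving the optimization problems

The cells in Lemma 2 are built greedily, and (4) is a linear program. Under a capacity constraint, plans are paths in an acyclic graph. A node records the value $\theta$, the current product, the number of products chosen and the stake used so far. An arc either skips the product or selects a pair $(\lambda_i,s_i)$ satisfying (3).

Hence $\mathcal K$ is a linear image of a flow polytope of size $\mathrm{poly}(N,T)$. Step 5 is a convex program over this polytope, and Step 2 is a random walk along the resulting flow. Inverse-polynomial accuracy suffices, because the objective is strongly convex in $y$ and all entries of $y$ are at least $B^{-4}$. The running time is polynomial in $N$ and $T$, uniformly in $K$, although the degree is large.

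### 4.2. Regret analysis

**Theorem 1.** For every family $\mathcal S$ and every $\delta\in(0,1]$, Algorithm 1 is $(\delta,\Gamma)$-robust with
$$\Gamma=O\big(\delta^{-1/4}\sqrt{NT}\log(NT)\big).$$
With $\delta=(N/T)^{2/5}$, it is $(0,\Gamma)$-robust with $\Gamma=O(N^{2/5}T^{3/5}\log(NT))$. The implied constants are universal.

For comparison, Chen, Krishnamurthy and Wang (2024) obtain regret $\widetilde O(K^2\varepsilon T+\sqrt{KNT})$ when $\varepsilon$ is small and known. With $\delta=K^{-2}$, Theorem 1 has the same learning term and needs no knowledge of $\varepsilon$. Each outlier then costs at most $(1+K^{-2})R^*(v)$.

### 4.3. Proof of Theorem 1

Let $M=O(N\delta^{-1/2}\Lambda)$ bound the total number of cells in a period.

**Lemma 3.** With probability at least $1-1/T$, both of the following hold:
$$\sum_tg_{t,\ell}\ge\eta\sum_t\big(1-(1+\delta)d_t(\ell)\big)-\log(2T|\mathcal L|)\qquad\text{for all }\ell\in\mathcal L,\tag{5}$$
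$$\sum_t\sum_\ell y_{t,\ell}(e^{g_{t,\ell}}-1)\le\eta e^\eta\big(\mathrm{Rev}+6\eta MT+O(\sqrt{T\Lambda})\big).\tag{6}$$

*Proof of Theorem 1.* Work on the event of Lemma 3, which does not depend on $v$. Fix $v$. We may assume that $T\ge(1+\delta)C(v)$, since otherwise (1) is trivial. Let $a$ be the plan from Lemma 1, and let $u=(1-1/T)a+y^0/T\in\mathcal K_0$.

The Pythagorean inequality for Bregman projections gives $\mathrm{KL}(u\|y_{t+1})\le\mathrm{KL}(u\|y_te^{g_t})$. Expanding and summing over $t$,
$$\sum_t\langle u,g_t\rangle\le\mathrm{KL}(u\|y_1)+\sum_t\sum_\ell y_{t,\ell}(e^{g_{t,\ell}}-1).$$
Here $\mathrm{KL}(u\|y_1)\le4\Lambda+1$. Apply (5), using (2) on the labels of $a$ and $d_t\le1$ on the part $y^0/T$. The left side is then at least
$$\eta\big[R^*(v)(T-(1+\delta)C(v))-4\big]-O(\Lambda).$$
Now use (6) and $e^\eta\mathrm{Rev}\le\mathrm{Rev}+2\eta T$. This proves (1) with
$$\Gamma=O\big(\Lambda/\eta+\eta MT+\sqrt{T\Lambda}\big)=O\big(\delta^{-1/4}\sqrt{NT}\,\Lambda\big).$$
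For the last claim, note that $\delta R^*(v)C(v)\le\delta T$. ∎

## 5. The exact benchmark under a capacity constraint

Under a capacity constraint, any product in an assortment can be exchanged for any other. This allows $\delta=0$ at the rate $\sqrt{NT}$.

**Theorem 2.** Let $\mathcal S=\{S:|S|\le K\}$. Algorithm 2 below is $(0,\Gamma)$-robust with
$$\Gamma=O_K\Big(\sqrt{NT\log^{K+8}(NT)}\Big).$$

The benchmark cannot be raised, because outliers may never buy. For $K\le N/4$, the term $\sqrt{NT}$ is necessary even without outliers (Chen and Wang 2018).

**Remark 1.** For fixed $K$, Fact 1 gives $\mathrm{Regret}^{\sf BIH}\le\varepsilon T+\widetilde O(\sqrt{NT})$. The coefficient $1$ of $\varepsilon T$ is sharp. Take $r\equiv1$ and $v\equiv0$, and let the first $C$ customers buy only when offered one hidden, uniformly random $K$-set. Any policy finds this set in time with probability at most $C/\binom NK$. Its worst-case regret is therefore at least $C(1-C/\binom NK)$.

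### 5.1. Certificates and the policy

Let $\Pi$ be the set of plans of value at least $2/B$, so $\log|\Pi|=O(K\Lambda)$. For $a=(S_a,\lambda,s)\in\Pi$ with value $\theta_a$, and for $i\in S_a$, put
$$\vartheta_a=\theta_a-1/B,\qquad Y_{a,i}(o)=\vartheta_a\big(1+\xi_{i,s_i}(o)\big)\ge0.$$
Note that $Y_{a,i}(0)=0$. On every assortment containing $i$, the mean of $Y_{a,i}$ under $P_t$ is at least
$$V_t(a):=\vartheta_a\Big(1-\max_{j\in S_a}d_t(j,s_j)\Big)\in[0,1].\tag{7}$$

A *sales table* is any array of positive numbers $w_o(S)$, indexed by $o\in S\in\mathcal S$. No consistency across assortments is required. The next lemma is the main step.

**Lemma 4 (Certificates).** For every sales table $w$ there is a family $\mathcal F\subseteq\mathcal S$ of size $O_K(N\Lambda^{K+5})$ with the following property. For each $a\in\Pi$ there are $S\in\mathcal F$ and $i\in S\cap S_a$ such that
$$\sum_{o\in S}w_o(S)Y_{a,i}(o)\le\sum_{o\in S}w_o(S)r_o.\tag{8}$$

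With $\mathcal F=\mathcal S$ this would follow at once from (3). The content of the lemma is that nearly linearly many assortments suffice.

In this section let $M=C_KN\Lambda^{K+7}$ for a sufficiently large constant $C_K$. A *grouping* $G$ is a partition of $\Pi$ into at most $M$ cells. Each cell $c$ comes with an assortment $S_c$ and a product $i_c\in S_c$ that belongs to every plan in $c$. We require $Y_{a,i_c}\le2Y_{a',i_c}$ for all $a,a'\in c$. Given a distribution $\mu$ on $\Pi$, write $Y_c=\sum_{a\in c}\mu(a)Y_{a,i_c}$.

Duality turns certificates into a sampling rule.

**Lemma 5.** For every $\mu$ there are distributions $\alpha$ on groupings and $p$ on assortments such that
$$\sum_G\alpha(G)\sum_{c\in G:\,S_c=S}Y_c(o)\le p(S)\,r_o\qquad\text{for all }o\in S\in\mathcal S.\tag{9}$$

> **Algorithm 2.** Set $\eta=\sqrt{\Lambda/(MT)}$ and $W_1(a)=1$ for all $a\in\Pi$. In each period $t$:
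>
> 1. Let $\mu\propto W_t$, and take $(\alpha,p)$ from Lemma 5. Offer $S_t\sim p$ and observe $i_t$.
> 2. Declare at most one *winner* among the pairs $(G,c)$ with $c\in G$ and $S_c=S_t$. The pair $(G,c)$ wins with probability $\alpha(G)Y_c(i_t)/p(S_t)$.
> 3. For $a$ in the winning cell $c$, set
> $$Z_a=\frac{\eta\,\mu(c)}{\mu(c)+2\eta}\cdot\frac{Y_{a,i_c}(i_t)}{Y_c(i_t)}.$$
> Set $Z_a=0$ for all other plans.
> 4. Let $G(a)$ be the cell of $G$ containing $a$. Update
> $$b_a=\sum_G\alpha(G)\frac{2\eta}{\mu(G(a))+2\eta},\qquad W_{t+1}(a)=W_t(a)\frac{e^{\eta b_a}}{1-Z_a}.$$

By (9), the probabilities in Step 2 sum to at most $r_{i_t}\le1$. Step 1 is a finite linear program. We make no claim about its running time.

### 5.2. Proof of Theorem 2

*The total weight grows no faster than revenue.* Let $I_t$ indicate that period $t$ has a winner. For $a$ in the winning cell, put $X_a=Y_{a,i_c}(i_t)/Y_c(i_t)$. The definition of a grouping gives $\mu(c)X_a\le2$. Hence $Z_a<1$ and $Z_a/(1-Z_a)\le\eta X_a$.

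We also have $\sum_{a\in c}\mu(a)X_a=1$, $b_a\le1$ and $\sum_a\mu(a)b_a\le2\eta M$. Therefore
$$\frac{\sum_aW_{t+1}(a)}{\sum_aW_t(a)}=\sum_a\mu(a)e^{\eta b_a}\Big(1+\frac{Z_a}{1-Z_a}\Big)\le1+\eta e^\eta(2\eta M+I_t).\tag{10}$$
Since $\mathbb E_tI_t\le\mathbb E_tr_{i_t}$, Azuma's inequality gives $\sum_tI_t\le\mathrm{Rev}+O(\sqrt{T\Lambda})$ with probability at least $1-1/(2T)$.

*Each plan's weight grows at least as fast as its benchmark.* If $\alpha(G)>0$, then (9) forces $p(S_c)>0$ for every $c\in G$. The probability that $(G,c)$ wins with outcome $o$ is thus $\alpha(G)P_t(o\mid S_c)Y_c(o)$. Writing $c=G(a)$ and using (7),
$$\mathbb E_tZ_a=\sum_G\alpha(G)\frac{\eta\mu(c)}{\mu(c)+2\eta}\sum_oP_t(o\mid S_c)Y_{a,i_c}(o)\ \ge\ \eta(1-b_a)V_t(a)\ \ge\ \eta\big(V_t(a)-b_a\big).$$
So $\mathbb E_t[e^{-\eta b_a}(1-Z_a)]\le e^{-\eta V_t(a)}$. It follows that $\exp(\eta\sum_{t'<t}V_{t'}(a))/W_t(a)$ is a nonnegative supermartingale starting at $1$. By Markov's inequality and a union bound, with probability at least $1-1/(2T)$,
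$$\eta\sum_tV_t(a)\le\log W_{T+1}(a)+\log(2T|\Pi|)\qquad\text{for all }a\in\Pi.$$

Combining this with (10), every $a\in\Pi$ satisfies
$$\sum_tV_t(a)\le\mathrm{Rev}+O_K(\Lambda/\eta+\eta MT)=\mathrm{Rev}+O_K(\sqrt{MT\Lambda}).$$
Given $v$, take the plan $a$ from Lemma 1. If $a\notin\Pi$, then $R^*(v)\le4/T$ and (1) is trivial. Otherwise (2) gives $\sum_tV_t(a)\ge R^*(v)(T-C(v))-3$. ∎

## 6. A lower bound for two product categories

Split the products into two categories of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $\mathcal S$ consist of the sets with at most one product from each category.

**Theorem 3.** There is a universal constant $c_0>0$ with the following property. Let $T\ge N\ge240$ and $0\le\delta\le c_0$. For every policy there are revenues, a vector $v\in[0,1]^N$, a level $\varepsilon\le1/2$ and a choice model $Q$ such that, when $P_t=(1-\varepsilon)P^v+\varepsilon Q$ for all $t$,
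$$\mathbb E[\mathrm{Rev}]\le R^*(v)\big(1-(1+\delta)\varepsilon\big)T-c_0\sqrt{NT\min\{\delta^{-1/2},\,(T/N)^{1/5},\,N\}}.$$

At $\delta=0$ we read $\delta^{-1/2}=\infty$. Theorems 1 and 3 then show that the minimax loss is $\widetilde\Theta(N^{2/5}T^{3/5})$ for $N\le T\le N^6$. They also show that $\delta^{-1/4}\sqrt{NT}$ is the correct trade-off, up to one logarithm, whenever $\max\{N^{-2},(N/T)^{2/5}\}\le\delta\le c_0$. The hard instance is stationary, so the lower bound does not rely on an adaptive adversary.

In the construction, total sales are a curved function of the total weight offered. Each tangent to this curve corresponds to a logit population of a different size. A slightly better product is visible only near the point of tangency, and the outliers hide it everywhere else. The seller must therefore test each product at many different points.

## 7. Conclusions and future work

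A seller can collect the full optimal revenue of a logit population without identifying it, whatever the other customers do and however many there are. With a fixed capacity, this costs only logarithmic factors more than learning without outliers. With general constraints, it can cost $N^{2/5}T^{3/5}$.

We leave three questions open. First, we do not know whether the loss in Theorem 2 can be reduced to $\mathrm{poly}(K,\log(NT))\sqrt{NT}$, or whether an efficient policy can attain such a bound. Second, the outliers in our lower bounds are arbitrary choice models, and it would be interesting to restrict them to random utility models. Third, inequality (2) uses the constant odds of the MNL model, and we do not know which other choice models admit the same guarantee.

---

# Supplementary Material: Additional Proofs

Auxiliary notation is local to each section.

## A. Proof of Lemma 1

Let $S^*$ be optimal for $v$, and let $R=R^*(v)$. The numbers $\lambda_i^*=(r_i-R)v_i$, $i\in S^*$, sum to $R$. They are nonnegative, since deleting a product with $\lambda_i^*<0$ would increase revenue.

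Set $\lambda_i=(\lfloor B\lambda_i^*\rfloor-1)_+/B$ and $S=\{i\in S^*:\lambda_i>0\}$. Then $\theta\ge R-2N/B=R-2/T$. For $i\in S$ we have $v_i\ge\lambda_i^*\ge2/B$, so $1/v_i$ rounds up to some $s_i\in\mathcal G$. If $S\ne\emptyset$, then $\theta\le R-1/B$, and hence
$$\lambda_is_i\le\lambda_i^*/v_i+1/B=r_i-R+1/B\le r_i-\theta.\qquad∎$$

## B. Proofs of technical lemmas for Theorem 1

### B.1. Proof of Lemma 2

Define $F(k)=\sum_sD(s)(k-s)_+$ and $G(k)=\sum_{s<k}D(s)$. Build the cells from left to right. A cell that starts at $a$ extends to the largest support point $b$ such that
$$b\le2a\qquad\text{and}\qquad D([a,b])(b-a)\le\delta F(a).$$
The first cell is a single point, because $F$ vanishes there.

*Number of cells.* Let $a_1<\dots<a_n$ be the left endpoints, and let $2\le j\le n-2$. The $j$th cell could not be extended to $a_{j+1}$. So either $a_{j+1}>2a_j$, or
$$\big(G(a_{j+2})-G(a_j)\big)(a_{j+1}-a_j)>\delta F(a_j).$$
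Since $F(a_{j+1})-F(a_j)\ge G(a_j)(a_{j+1}-a_j)$, the second case gives
$$\Big(\frac{G(a_{j+2})}{G(a_j)}-1\Big)\Big(\frac{F(a_{j+1})}{F(a_j)}-1\Big)>\delta.$$
In both cases, $a_jF(a_j)G(a_j)$ grows by a factor of at least $1+\sqrt\delta$ when $j$ increases by two. For $j\ge2$ this product lies in $[B^{-10},B^2]$. Hence $n=O(\delta^{-1/2}\Lambda)$.

*A comparison.* Let $\bar F(k)=\sum_cD_c(k-\bar s_c)_+$. A cell lying on one side of $k$ contributes equally to $F(k)$ and $\bar F(k)$. At most one cell $[a,b]$ has $a<k<b$. It contributes at most $D_c(b-a)\le\delta F(a)$ to $F(k)$, while the cells to its left contribute at least $F(a)$ to $\bar F(k)$. Thus
$$F(k)\le(1+\delta)\bar F(k)\qquad\text{for all }k.\tag{11}$$

*The kernel.* Kernels satisfying the first part of (4) form a compact convex set. The set is nonempty, because all mass may be sent to the first cell. Suppose that none of these kernels satisfies the second part. By separation, there are $\beta_c\ge0$ with
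$$\sum_sD(s)\varphi(s)>(1+\delta)\sum_cD_c\beta_c,\qquad\varphi(s)=\min\Big\{\sum_cq_c\beta_c:\ \sum_cq_c\bar s_c\le s\Big\},$$
where $q$ ranges over probability vectors.

On $[a_1,\infty)$, the function $\varphi$ is nonnegative, convex, nonincreasing, piecewise linear and eventually constant. It is therefore a nonnegative combination of the constant $1$ and functions $s\mapsto(k-s)_+$. By (11),
$$\sum_sD(s)\varphi(s)\le(1+\delta)\sum_cD_c\varphi(\bar s_c).$$
Since $\varphi(\bar s_c)\le\beta_c$, this is a contradiction. ∎

### B.2. Proof of Lemma 3

By (4), $\mathbb E_t\omega_c\le(1+\delta)D_c$. For a label $\ell=(i,s)$ in cell $c$, we have $\omega_c=0$ unless $i\in S_t$. Therefore
$$\mathbb E_t[1-Z_{t,\ell}]=1+\frac{\eta\,\mathbb E_t\big[\omega_c(P_t(0\mid S_t)-sP_t(i\mid S_t))\big]}{D_c+2\eta}\le e^{\eta(1+\delta)d_t(\ell)}.$$
So the running product of $(1-Z_{t,\ell})e^{-\eta(1+\delta)d_t(\ell)}$ is a nonnegative supermartingale. Markov's inequality and a union bound give (5) with probability at least $1-1/(2T)$.

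For (6), let $\theta_t=\sum_c\omega_c$ be the value of the sampled plan, and put
$$H_t=\sum_c\omega_c\frac{3\eta}{D_c+3\eta}\in[0,1].$$
We claim that
$$\sum_\ell y_{t,\ell}\frac{Z_{t,\ell}}{1-Z_{t,\ell}}\le\eta(r_{i_t}-\theta_t+H_t).\tag{12}$$
The term of a label $\ell\in c$ equals $y_{t,\ell}\,\eta\omega_c\xi_\ell/(D_c+2\eta-\eta\omega_c\xi_\ell)$, with $\xi_\ell=\xi_\ell(i_t)$.

- If $i_t=i\ne0$, only the cells of $i$ contribute, and each denominator is at least $D_c$. By (4) and (3), the sum is at most $\eta\sum_{c\text{ of }i}\omega_c\bar s_c\le\eta\lambda_{t,i}s_{t,i}\le\eta(r_i-\theta_t)$.
- If $i_t=0$, the sum is at most $-\eta\sum_c\omega_cD_c/(D_c+3\eta)=\eta(H_t-\theta_t)$.

This proves (12). Since $e^{g_{t,\ell}}=e^\eta/(1-Z_{t,\ell})$ and $e^\eta-1\le\eta e^\eta$,
$$\sum_\ell y_{t,\ell}(e^{g_{t,\ell}}-1)\le\eta e^\eta\big(r_{i_t}+\|y_t\|_1-\theta_t+H_t\big).$$
Finally, $\mathbb E_t\theta_t=\|y_t\|_1$ and $\mathbb E_tH_t\le6\eta M$. Azuma's inequality gives (6) with probability at least $1-1/(2T)$. ∎

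## C. Proofs of technical lemmas for Theorem 2

In this section, implied constants may depend on $K$.

### C.1. Shares and witnesses

Fix a sales table $w$. For real $\theta$, define
$$L_S(\theta)=\sum_{j\in S}(r_j-\theta)w_j(S),\qquad h_i(\theta)=\max_{S\ni i}\frac{L_S(\theta)}{w_i(S)}.$$
The function $h_i$ is convex, and $h_i(\theta)\ge r_i-\theta$.

A product is *live* at $\theta$ if $r_i>\theta$. A nonempty assortment is live if all its products are. For live products and assortments, define the *share*, the *least share* and the *slack* by
$$x_i^S(\theta)=\frac{(r_i-\theta)w_i(S)}{L_S(\theta)},\qquad\pi_i(\theta)=\frac{r_i-\theta}{h_i(\theta)},\qquad\mathrm{sl}(S,\theta)=1-\sum_{i\in S}\pi_i(\theta).$$
The shares sum to one, so
$$0<\pi_i(\theta)\le x_i^S(\theta)\le\pi_i(\theta)+\mathrm{sl}(S,\theta).\tag{13}$$

The capacity constraint enters through exchanges. Let $S$ be live, let $f\in S$, and let $j\notin S$ be live. Then $U=S-f+j$ is feasible, and its shares $z=x^U(\theta)$ satisfy
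$$z_j+\sum_{i\in S-f}\big(z_i-\pi_i(\theta)\big)=\pi_f(\theta)+\mathrm{sl}(S,\theta).\tag{14}$$
Every term on the left is nonnegative.

Let $\rho\le1/20$ be a small positive constant, chosen below in terms of $K$. An *$(f,\tau)$-witness* is a pair $(S,\theta)$ in which $\theta$ is a positive multiple of $1/B$, the assortment $S\ni f$ is live at $\theta$, and
$$\mathrm{sl}(S,\theta)\le\tau,\qquad\pi_f(\theta)\le\min_{j\in S}\pi_j(\theta)+\tau,\qquad\tau\le\rho\,\pi_f(\theta).$$
Thus $S$ has little slack and $f$ has nearly the smallest share in it. If $|S|\ge2$, these conditions imply $\pi_f(\theta)+\tau\le0.6$.

**Lemma 6.** There are $\rho>0$ and a power of two $A\ge1$, depending only on $K$, with the following property. For each $f$ and each $\tau\ge1/B$, the $(f,\tau)$-witnesses split into $O(\Lambda^{K+3})$ classes. For any $(S,\theta)$ and $(S',\theta')$ in the same class, $S'$ is live at $\theta$, and

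- (a) $x_i^{S'}(\theta)\le\pi_i(\theta)+A\tau$ for all $i\in S\cap S'$;
- (b) $\pi_i(\theta)\le\pi_f(\theta)+A\tau$ for all $i\in S\setminus S'$.

*Proof.* **Step 1: localizing $\theta$.** For a witness $(S,\theta)$, put
$$\beta=\min_{j\in S}r_j-\theta,\qquad\psi=\sum_{j\in S}\frac{x_j^S(\theta)}{r_j-\theta}.$$
Then $L_S(\theta+u)=L_S(\theta)(1-\psi u)$ for all $u$. Group the witnesses by $|S|$ and by the dyadic sizes of $\beta$, $\psi$, $\pi_f(\theta)$ and $h_f(\theta)$. These four numbers lie in $[1/B,B]$, so there are $O(\Lambda^4)$ groups. Primes will refer to a second witness $(S',\theta')$.

Take two witnesses in a group with $\theta\le\theta'$. By (13), $x_f^{S'}(\theta')\le(1+\rho)\pi_f(\theta')$. Hence
$$2h_f(\theta')\ge h_f(\theta)\ge\frac{L_{S'}(\theta)}{w_f(S')}\ge\frac{h_f(\theta')}{1+\rho}\big(1+\psi'(\theta'-\theta)\big),$$
which gives $\psi'(\theta'-\theta)\le2$. After cutting each group into $O(1/\rho)$ smaller groups, we may assume that $\psi|\theta'-\theta|\le\rho$ for any two members.

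Now let $(S,\theta)$ have the least $\theta$ in its group. Let $(S',\theta')$ be another member, and let $j$ be a product of $S'$ with the least revenue. We claim that either $j\in S$ or $\theta'-\theta\le8\beta'$.

Suppose $j\notin S$. Then $j\ne f$, so $|S|=|S'|\ge2$. Apply (14) to $U=S-f+j$ at $\theta$. It gives $z_j\le\pi_f(\theta)+\tau\le0.6$. For $i\in S-f$ it gives $z_i\le\pi_i(\theta)+\pi_f(\theta)+\tau\le3x_i^S(\theta)$. Since $\theta'<r_j$,
$$\frac{L_U(\theta')}{L_U(\theta)}=1-(\theta'-\theta)\sum_{i\in U}\frac{z_i}{r_i-\theta}\ge1-3\rho-z_j\ge\frac14.$$
Thus $h_j(\theta')\ge(r_j-\theta)/(4z_j)$, and
$$(1-\rho)\pi_f(\theta')\le\pi_j(\theta')\le4z_j\frac{r_j-\theta'}{r_j-\theta}\le8(1+\rho)\pi_f(\theta')\frac{r_j-\theta'}{r_j-\theta}.$$
So $r_j-\theta\le9(r_j-\theta')$, which proves the claim.

Every $\theta'$ in the group is therefore within $O(\beta)$ of $\theta$ or of one of the revenues in $S$. These are at most $K+1$ points. Cut the group into $O(1/\rho)$ *pieces* in which any two members satisfy $|\theta-\theta'|\le\rho\beta$. If a product $j$ occurs in any witness of a piece, then $r_j-\theta$ is positive throughout the piece and varies by a factor $1+O(\rho)$.

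**Step 2: the classes.** Fix a value $\theta_0$ that occurs in the piece. For each such product $j$, the number $(r_j-r_f)/(r_j-\theta_0)$ is zero or has absolute value in $[1/B,B]$. The *type* of $j$ is the sign of this number together with its absolute value rounded down to a power of $1+\rho$. Zero is a separate type. Split the piece according to the multiset of types in $S-f$. For fixed $\rho$, this gives $O(\Lambda^{K+3})$ classes in total.

**Step 3: comparing two members of a class.** In this step, implied constants do not depend on $\rho$. Take $(S,\theta)$ and $(S',\theta')$ in one class, in either order. For $j\in S\cup S'$, put
$$\gamma_j=\frac{(r_j-\theta')(r_f-\theta)}{(r_j-\theta)(r_f-\theta')}=1+e_j,\qquad e_j=\frac{(r_j-r_f)(\theta'-\theta)}{(r_j-\theta)(r_f-\theta')}.$$
Then $e_j=O(\rho)$ and $e_f=0$. The multisets of types agree, so there is a bijection pairing each $i\in S\setminus S'$ with some $j\in S'\setminus S$ such that
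$$e_j=(1+O(\rho))\,e_i.\tag{15}$$
For every nonempty feasible $U\subseteq S\cup S'$,
$$x_j^U(\theta')=\frac{\gamma_jx_j^U(\theta)}{\sum_{k\in U}\gamma_kx_k^U(\theta)}.\tag{16}$$
Write $x=x^S(\theta)$, $y=x^{S'}(\theta)$ and $x'=x^{S'}(\theta')$. Set
$$Z=\sum_{i\in S}\gamma_ix_i,\qquad Z'=\sum_{j\in S'}\gamma_jy_j,\qquad E=\tau+|Z-Z'|.$$
Both $Z$ and $Z'$ equal $1+O(\rho)$. We will show that $E\le2\tau$.

*Common products.* For $j\in S\cap S'$, apply (13) at both parameters. This gives $y_j\ge x_j-\tau$ and $\gamma_jx_j/Z\ge\gamma_jy_j/Z'-\tau$. Hence
$$y_j=x_j+O(E).\tag{17}$$
In particular, $x'_f=y_f/Z'=x_f/Z+O(E)$.

*Paired products.* Let $j\in S'\setminus S$, and let $z$ be the shares of $U=S-f+j$ at $\theta$. By (13) and (14), $z_j\le x_f+\tau$, and $z_k\ge x_k-\tau$ for $k\in S-f$. So (16) gives
$$\pi_j(\theta')\le x_j^U(\theta')\le\frac{\gamma_jx_f}{Z+e_jx_f}+O(\tau)=\frac{x_f}{Z}+\phi\,x_fe_j+O(\tau),$$
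where $\phi=(Z-x_f)/[Z(Z+e_jx_f)]$. Since $x_f\le0.6$, we have $\phi\in[1/4,2]$ for small $\rho$.

Because $(S',\theta')$ is a witness, $x'_f-2\tau\le x'_j\le\pi_j(\theta')+\tau$. Therefore
$$-O(E)\le x'_j-x'_f\le\phi\,x_fe_j+O(E).\tag{18}$$

Now exchange the roles of the two witnesses. This replaces $\gamma$ by $1/\gamma$ and $(Z,Z')$ by $(1/Z',1/Z)$, so $E$ changes by a bounded factor. We have $1/\gamma_i-1=-e_i/\gamma_i$ and $x'_f=x_f/Z+O(E)$. For $i\in S\setminus S'$ we thus obtain
$$-O(E)\le x_i-x_f\le-\phi'x_fe_i+O(E),\qquad\phi'\in[1/8,4].\tag{19}$$

For a pair $(i,j)$, (18) gives $x_fe_j\ge-O(E)$ and (19) gives $x_fe_i\le O(E)$. By (15), both $x_f|e_i|$ and $x_f|e_j|$ are $O(E)$. Substitute this back into (18) and (19), and use $y_j=Z'x'_j/\gamma_j$. The result is
$$x_i=x_f+O(E),\qquad y_j=x_f+O(E).\tag{20}$$

*Conclusion.* Both $x$ and $y$ sum to one, so
$$Z'-Z=\sum_{j\in S'}e_jy_j-\sum_{i\in S}e_ix_i.$$
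By (17), a common product contributes $O(\rho E)$. By (20) and (15), a pair contributes $(e_j-e_i)x_f+O(\rho E)=O(\rho E)$. Thus $E\le\tau+O(\rho E)$. For $\rho$ small enough in terms of $K$, this gives $E\le2\tau$.

Now (a) follows from (17) and (13), and (b) follows from (20) and (13). ∎

### C.2. Proof of Lemma 4

Fix $\rho$ and $A$ as in Lemma 6, and choose one representative from each class of witnesses.

Consider a triple $(S,\theta,i)$ in which $\theta$ is a positive multiple of $1/B$, the assortment $S$ is live at $\theta$, and $i\in S$. Let $\tau$ be the least power of two with $\tau\ge\mathrm{sl}(S,\theta)+1/B$, and put $\sigma=\tau/(2K)$. There are $O(\Lambda)$ possible values of $\tau$.

**Step 1: a coarse approximation.** We find $O(N\Lambda^{K+4})$ pairs $(i,g)$, with $g$ an affine function, such that every triple has a pair satisfying
$$\pi_i(\theta)\le\bar\pi:=\frac{r_i-\theta}{g(\theta)}\le\pi_i(\theta)+O(\tau).\tag{21}$$
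Let $f$ minimize $\pi_f(\theta)$ over $S$.

*Case 1: $\pi_f(\theta)\ge A\tau/\rho$.* Then $(S,\theta)$ is an $(f,\tau)$-witness. Let $S^\circ$ be the assortment of its class representative. If $i\in S^\circ$, Lemma 6(a) gives (21) with $g=L_{S^\circ}/w_i(S^\circ)$.

If $i\notin S^\circ$, Lemma 6(b) shows that $(S,\theta)$ is also an $(i,A\tau)$-witness. The representative of that class contains $i$, and we apply Lemma 6(a) to it instead. Over all products and all $\tau$, this case uses $O(N\Lambda^{K+4})$ pairs.

*Case 2: $\pi_f(\theta)<A\tau/\rho$.* Put $\tau'=2A\tau/\rho$. If $\pi_i(\theta)\le\tau'$, use $g(u)=(r_i-u)/\tau'$.

Otherwise, let $U$ be the set of live products $j$ with $\pi_j(\theta)>\tau'$. By (14), each live $j\notin S$ has $\pi_j(\theta)\le\pi_f(\theta)+\tau\le\tau'$. Hence $i\in U\subseteq S$ and $\mathrm{sl}(U,\theta)\le\tau+K\tau'$. By (13), the function $g=L_U/w_i(U)$ satisfies (21).

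For fixed $\tau$, convexity of $h_j$ shows that $j$ belongs to $U$ for an interval of values of $\theta$. So only $O(N)$ sets $U$ occur, and this case uses $O(N\Lambda)$ pairs in total.

**Step 2: reducing the error to $\sigma$.** Let $q$ be the power of two with $\sigma/2<q\bar\pi\le\sigma$. Set
$$k=\Big\lfloor\frac{\bar\pi-\pi_i(\theta)}{q\bar\pi}\Big\rfloor,\qquad\chi=1-kq.$$
Then $\pi_i(\theta)\le\chi\bar\pi\le\pi_i(\theta)+\sigma$. By (21), $k=O(1)$. If $k\ge1$, then $\Omega(1/B)\le q\le1$. So $\chi$ takes $O(\Lambda)$ values over all triples.

For fixed $(i,g,\chi)$, the set $\{u:h_i(u)\ge g(u)/\chi\}$ is the finite union, over $S'\ni i$, of the sets
$$\{u:\ L_{S'}(u)/w_i(S')\ge g(u)/\chi\}.$$
Each of these is empty, a half-line, or the whole line. So at most two of them cover the union. Put the corresponding assortments into $\mathcal F$. Then $|\mathcal F|=O(N\Lambda^{K+5})$.

The inequality $\pi_i(\theta)\le\chi\bar\pi$ says that $\theta$ lies in this union. Hence every triple $(S,\theta,i)$ has some $S'\in\mathcal F$ with $i\in S'$ and
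$$\frac{L_{S'}(\theta)}{w_i(S')}\ge\frac{r_i-\theta}{\pi_i(\theta)+\sigma}.\tag{22}$$

**Step 3: certifying a plan.** Let $a=(S,\lambda,s)\in\Pi$ and $\theta=\vartheta_a$. By (3), $S$ is live at $\theta$. Moreover,
$$\sum_{i\in S}\Big(\frac{\lambda_i}{\theta}-\pi_i(\theta)\Big)\ge\frac1B+\mathrm{sl}(S,\theta)\ge K\sigma.$$
So some $i\in S$ has $\lambda_i/\theta\ge\pi_i(\theta)+\sigma$. For this $i$, (22) and (3) give
$$\frac{L_{S'}(\theta)}{w_i(S')}\ge\frac{\theta(r_i-\theta)}{\lambda_i}\ge\theta s_i.$$
Rearranging yields (8) for the assortment $S'$. ∎

### C.3. Proof of Lemma 5

For a grouping $G$ and an assortment $U$, define a vector indexed by $o\in S\in\mathcal S$:
$$z^{G,U}(S,o)=\sum_{c\in G:\,S_c=S}Y_c(o)-r_o\mathbf 1\{S=U\}.$$

Given a sales table $w$, assign to each plan one certificate $(S,i)$ from Lemma 4. Group the plans by this certificate and by the dyadic sizes of $\vartheta_a$ and $\vartheta_a(1+s_i)$. The result is a grouping $G$, provided $C_K$ is large enough. Let $U$ maximize $\sum_{o\in U}w_o(U)r_o$. Averaging (8) with respect to $\mu$ gives $\langle w,z^{G,U}\rangle\le0$.

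Suppose that the convex hull of the finitely many vectors $z^{G,U}$ misses the nonpositive orthant. Strict separation gives $w\ge0$ with $\langle w,z^{G,U}\rangle>0$ for all $(G,U)$. A small perturbation makes $w$ positive, which contradicts the previous paragraph. So some convex combination of the vectors is nonpositive. Its two marginals $\alpha$ and $p$ satisfy (9). ∎

## D. Proof of Theorem 3

Let $n=\lfloor N/2\rfloor\ge120$ and take $c_0\le128^{-2}$. Set
$$m=\Big\lfloor\min\Big\{\frac{1}{128\sqrt\delta},\,(T/N)^{1/5},\,n\Big\}\Big\rfloor\ge1,\qquad\Delta=\frac1{300}\sqrt{\frac{nm}{T}},\qquad\zeta=32m^2\Delta.$$
Since $T\ge nm^5$, we have $\zeta\le1/4$. On $[0,1]$, define
$$g(W)=(1+4\zeta)(1+W)-\zeta W^2.$$
Then $1+W\le g(W)\le2(1+W)$ and $1+2\zeta\le g'(W)\le1+4\zeta$.

**A flat reference model.** Each product in the first category has weight $1/2$ and revenue $r=g(1/2)/3\in[1/2,1]$. In the second category, product $j\le m$ has
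$$w_j=\frac{j}{2m},\qquad r_j=\frac{g(W_j)-g(1/2)}{6w_j}\le\frac13,\qquad\text{where }W_j=\frac12+w_j.$$
The remaining products have weight and revenue zero. Let $W(S)$ be the total weight of $S$. Define $\bar P(k\mid S)=w_k/g(W(S))$ for $k\in S$, and give the remaining probability to no purchase.

Under $\bar P$, every assortment containing a first-category product earns exactly $1/6$. Every other assortment earns at most $1/6$.

**The alternatives.** Fix a first-category product $i$ and an index $j\le m$. The tangent to $g$ at $W_j$ is the affine function $g_j(W)=g(W)+\zeta(W-W_j)^2$. Put
$$\alpha=1/g'(W_j)\ge1/2,\qquad\varepsilon=1-\alpha\in[\zeta,4\zeta].$$
Let $w'$ agree with $w$, except that $w'_i=1/2+\Delta$. Let $W'(S)$ be the corresponding total weight. Set $v=w'/(\alpha g_j(0))$. Since $\alpha g_j(0)\ge1$, we have $v\in[0,1]^N$. Also
$$\alpha P^v(k\mid S)=\frac{w'_k}{g_j(W'(S))}\qquad\text{for }k\in S.$$
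Define $P^{ij}(k\mid S)=\max\{\bar P(k\mid S),\,\alpha P^v(k\mid S)\}$ for $k\in S$, and give the remaining probability to no purchase. We check three properties.

*(i) $P^{ij}$ is an $\varepsilon$-contamination of $P^v$.* With $W=W(S)$, the purchase probability added to $\alpha P^v$ is at most
$$W\Big(\frac1{g(W)}-\frac1{g_j(W+\Delta)}\Big)\le\frac{W(\zeta+2\Delta)}{(1+W)^2}\le\zeta\le\varepsilon.$$
So $Q=(P^{ij}-\alpha P^v)/\varepsilon$ is a choice model.

*(ii) $P^{ij}$ differs from $\bar P$ only on the assortment $\{i,j\}$.* For $k\ne i$, the maximum equals $\bar P(k\mid S)$, because $g_j(W')\ge g(W)$. If $i\in S\ne\{i,j\}$, then $|W-W_j|\ge1/(2m)$. Hence
$$g_j(W')\ge g(W)+\frac{\zeta}{4m^2}=g(W)+8\Delta\ge(1+2\Delta)g(W),$$
and the maximum for $k=i$ again equals $\bar P(i\mid S)$.

On $\{i,j\}$, probability at most $\Delta$ moves from no purchase to product $i$. Under $P^{ij}$, these two outcomes have probabilities at least $1/4$ and $1/8$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence from $\bar P$ to $P^{ij}$ on this assortment is at most $12\Delta^2$.

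*(iii) The benchmark exceeds $1/6$.* Since $r-1/(6\alpha)\ge1/6$,
$$\alpha R^*(v)\ge\frac{g(W_j)/6+r\Delta}{g(W_j)+\Delta/\alpha}\ge\frac16+\frac{\Delta}{30}.$$

**Change of measure.** Let $T_{ij}$ count the periods in which $\{i,j\}$ is offered. Under $\bar P$, some pair has $\mathbb E\,T_{ij}\le T/(nm)$. For this pair, the chain rule and Pinsker's inequality give, under $P^{ij}$,
$$\mathbb E\,T_{ij}\le\frac{T}{nm}+T\sqrt{\frac{6\Delta^2T}{nm}}\le\frac{T}{60}.$$
By (ii), the expected revenue under $P^{ij}$ is at most $T/6+\Delta T/60$.

On the other hand, $\delta\varepsilon\le128\,\delta m^2\Delta\le\Delta/120$. So (iii) gives
$$R^*(v)\big(1-(1+\delta)\varepsilon\big)T\ge\frac T6+\frac{\Delta T}{30}-\frac{\Delta T}{120}.$$
The difference is at least $\Delta T/120=\sqrt{nmT}/36000$. This proves the theorem for a sufficiently small $c_0$. ∎
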